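# The Minimax Regret of Every Online Convex Game in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the minimax regret of online convex optimization for an arbitrary compact convex feasible set in $\mathbb R^d$ and an arbitrary family of uniformly Lipschitz convex losses. Unless one decision minimizes all the losses, the regret is $\Theta(\ln T+\inf_{\lambda>0}\{\lambda T+\gamma(\lambda)\})$, where $\gamma$ adds up radii of curvature along a binary tree of chords. No factor that grows with $T$ is lost. We also give necessary and sufficient conditions for the rates $\ln T$ and $\sqrt T$. At these two rates, adversarial and i.i.d. losses are equally hard. Between them they are not: the adversarial regret can exceed the i.i.d. regret by a factor of order $\ln T/\ln\ln T$, and by no more. In particular, for every $\alpha\in(0,1/2)$ there is a one-dimensional game whose minimax regret is $\Theta(T^\alpha)$ for i.i.d. losses and $\Theta(T^\alpha\ln^{1-\alpha}T)$ for adversarial losses.

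## 1 Introduction

An online convex game consists of a compact convex set $K\subset\mathbb R^d$ and a family $\mathcal F$ of convex functions on $K$, both known to the learner. In round $t$ the learner picks $x_t\in K$, and then a loss $f_t\in\mathcal F$ is revealed. The regret after $T$ rounds is $\sum_t f_t(x_t)-\min_{x\in K}\sum_t f_t(x)$. We write $R_T$ for the smallest regret that the learner can guarantee. This model contains online linear optimization and Hannan's bounded games with finitely many outcomes [1].

Lipschitz losses always allow $R_T=O(\sqrt T)$ [2]. Strongly convex and exp-concave losses allow $O(\ln T)$ [3]. So do linear losses on strongly convex feasible sets, if the average loss vector stays away from zero [4]. Weaker curvature gives bounds between these two rates [5, 6, 7].

This raises the question of what determines the order of $R_T$ for a given game. Abernethy, Agarwal, Bartlett and Rakhlin [8] related $R_T$ to the minimum expected loss, viewed as a function of the distribution of $f$. They obtained $O(\ln T)$ when this function is sufficiently smooth, and $\Omega(\sqrt T)$ from points of non-differentiability. Flajolet and Jaillet [9] continued this classification for piecewise linear losses and for curved feasible sets.

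**Table 1.** Existing and new bounds in fixed dimension. Here $\alpha=\frac{q-2}{2q-2}$ with $q>2$. The results of [4, 5, 7] assume that average gradients stay away from zero. $S_T$ is the minimax regret for i.i.d. losses.

| Reference | Game | Environment | Regret |
|---|---|---|---|
| [8] | smooth minimum expected loss | adversarial | $O(\ln T)$ |
| [4] | linear, strongly convex $K$ | adversarial | $O(\ln T)$ |
| [5] | linear, $q$-uniformly convex $K$ | adversarial | $O(T^{2\alpha})$ |
| [6], [7] | Bernstein condition, $q$-uniformly convex $K$ | stochastic | $O(T^\alpha\ln^{1-\alpha}T)$ |
| **Corollary 10** | every nontrivial game | adversarial | $\Theta(\ln T+\inf_\lambda\{\lambda T+\gamma(\lambda)\})$ |
| **Theorem 13** | every game | adversarial | $O(S_T\ln T/\ln\ln T)$ |
| **Theorem 14** | one game with $d=1$ | stochastic; adversarial | $\Theta(T^\alpha)$; $\Theta(T^\alpha\ln^{1-\alpha}T)$ |

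Three questions remain. First, the known conditions are sufficient conditions, and they leave the order of $R_T$ undetermined for a general game. Second, general upper bounds obtained by discretizing $K$ carry logarithmic factors, and it is unclear when these factors are real. Finally, these results do not tell whether adversarial losses can be harder than i.i.d. losses from an unknown distribution on the same family.

**Contributions of this paper.** We answer all three questions. To a chord between two decisions we assign a radius: the mean squared difference of their losses divided by their excess losses. The quantity $\gamma(\lambda)$ is the largest expected total radius, above a constant threshold, that can be collected by repeatedly replacing the midpoint of a chord with a random endpoint.

**Theorem 1** (informal version of Corollary 10). *Let $\Gamma_T=\inf_{\lambda>0}\{\lambda T+\gamma(\lambda)\}$. Every game satisfies $\Gamma_T\lesssim R_T\lesssim d\,\Gamma_T+d^2\ln T$ with absolute constants. For a fixed game, either $R_T=0$ for all $T$, or $R_T=\Theta(\Gamma_T+\ln T)$.*

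One might hope that the largest radius of a single chord would suffice. It does identify the games with rates $\ln T$ and $\sqrt T$ (Theorem 12). It does not determine the intermediate rates, and neither does the i.i.d. regret.

**Theorem 2** (informal version of Theorems 13 and 14). *In fixed dimension, $R_T=O(S_T\ln T/\ln\ln T)$, and the factor is optimal uniformly over games. For every $\alpha\in(0,1/2)$ and $\beta\in[0,1-\alpha]$, some game on $[0,1]$ has $S_T=\Theta(T^\alpha)$ and $R_T=\Theta(T^\alpha\ln^\beta T)$.*

Appendix A discusses further related work and the origins of the techniques.

## 2 Preliminaries

A *mixed decision* is a finitely supported probability measure $\pi$ on $K$. Its barycenter is $\bar\pi$, its Shannon entropy is $H(\pi)$, and $f(\pi)=\mathbb E_{x\sim\pi}f(x)$. Points are identified with Dirac measures. Unless stated otherwise, $C$ denotes an absolute constant.

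### 2.1 Online convex games

We assume that, in some norm on $\mathbb R^d$, the set $K$ has diameter at most one and every $f\in\mathcal F$ is 1-Lipschitz. Then $f$ has a subgradient $\nabla f(x)$ of dual norm at most one at each $x\in K$, and
$$b_{f,x}(y):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\in[0,2]\qquad(y\in K).\tag{1}$$
For $\delta\le1$, the set $K$ contains a $\delta$-net with at most $(3/\delta)^d$ points.

Learners are deterministic. This loses nothing, because a random decision can be replaced by its mean. A game is *trivial* if some $x\in K$ minimizes every $f\in\mathcal F$, in which case $R_T=0$.

### 2.2 Stochastic environments

The letter $P$ denotes a finitely supported distribution on $\mathcal F$. Put
$$\Phi(P)=\min_{x\in K}\mathbb E_Pf(x),\qquad \Delta_P(\pi)=\mathbb E_Pf(\pi)-\Phi(P),\qquad \|\pi-\pi'\|_P^2=\mathbb E_P\big(f(\pi)-f(\pi')\big)^2.$$
The stochastic minimax regret is
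$$S_T=\inf_{\text{learner}}\ \sup_P\ \mathbb E\sum_{t=1}^T\Delta_P(x_t),$$
where the losses are drawn i.i.d. from $P$ and the learner does not know $P$. Clearly $S_T\le R_T$.

### 2.3 The curvature of a game

**Definition 3** (radius). For $\lambda>0$ and mixed decisions $\pi,\pi'$, let
$$r_\lambda(\pi,\pi')=\sup_P\frac{\|\pi-\pi'\|_P^2}{\Delta_P(\pi)+\Delta_P(\pi')+\lambda},\qquad \rho(\lambda)=\sup_{x,x'\in K}r_\lambda(x,x').$$

For linear losses, the numerator is the squared length of a chord. The excess losses in the denominator measure the distance from its midpoint to a supporting hyperplane. For a short circular arc, such a ratio is proportional to the radius of the circle. Curvature of the losses enters through the same denominator.

The function $\rho$ is nonincreasing, while $\lambda\rho(\lambda)$ is nondecreasing and at most one. Hence $\rho$ is continuous.

**Definition 4** (chord tree). A *chord tree* of depth $n$ assigns a mixed decision $\pi_v$ to each binary string $v$ of length at most $n$, so that $\pi_v=(\pi_{v0}+\pi_{v1})/2$ whenever $|v|<n$. Its weight is
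$$\sum_{|v|<n}2^{-|v|}\big(r_\lambda(\pi_{v0},\pi_{v1})-16\big)_+ .$$
Let $\gamma(\lambda)$ be the supremum of the weights of all chord trees, and let $\Gamma_T=\inf_{\lambda>0}\{\lambda T+\gamma(\lambda)\}$.

The definition of $\gamma$ involves neither a horizon nor a learner. For linear losses, the labels can be taken to be points of $K$.

### 2.4 Existing tools

The first tool is the substitution step of the Aggregating Algorithm [10], with an additive slack as in [11].

**Lemma 5.** *Let $\eta\in(0,1]$ and let $X$ be a random variable. For each $f\in\mathcal F$, let $\ell_X(f)$ be a function of $X$ with values in an interval of length one. Suppose that every $P$ satisfies*
$$\mathbb E_P\big[\mathbb E_X\ell_X(f)-\eta\operatorname{Var}_X\ell_X(f)\big]\ge\Phi(P)-\lambda .$$
*Then some $x\in K$ satisfies $f(x)\le\lambda-\eta^{-1}\ln\mathbb E_Xe^{-\eta\ell_X(f)}$ for all $f\in\mathcal F$.*

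*Proof.* Let $m(f)=-\eta^{-1}\ln\mathbb E_Xe^{-\eta\ell_X(f)}$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have $m(f)\ge\mathbb E_X\ell_X(f)-\eta\operatorname{Var}_X\ell_X(f)$. Thus $\min_x\mathbb E_P[f(x)-m(f)]\le\lambda$ for all $P$. The minimax theorem gives the claim for each finite subfamily of $\mathcal F$, and compactness of $K$ extends it to $\mathcal F$. ∎

The second tool consists of two standard facts about log-concave measures.

**Lemma 6.** *(a) There is an absolute constant $B\ge1$ such that $\mathbb E\,Q(Y)^2\le B(\mathbb E\,Q(Y))^2$ for every log-concave random vector $Y$ and every seminorm $Q$.*

*(b) Let $\psi$ be a bounded convex function that attains its minimum on a compact convex set of dimension $d'\le d$. If $X$ has density proportional to $e^{-\psi}$ on this set, then $\mathbb E\psi(X)\le\min\psi+d$.*

*Proof.* Part (a) follows from Borell's lemma [12, Theorem 2.4.6]. For (b), assume that $\min\psi=\psi(0)=0$. For $s\in(0,1]$ we have $\psi(sx)\le s\psi(x)$, so $\int e^{-\psi}\ge s^{d'}\int e^{-s\psi}$. Equality holds at $s=1$, and differentiating there gives $d'-\mathbb E\psi(X)\ge0$. ∎

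## 3 Regret lower bounds

We first turn a chord tree into an adversary. Both proofs in this section use the following observation. Suppose that $\epsilon=\Delta_P(\pi)+\Delta_P(\pi')+\lambda$ and $r=\|\pi-\pi'\|_P^2/\epsilon\ge16$. Then $Y=f(\pi)-f(\pi')$ satisfies $|Y|\le1$, $|\mathbb E_PY|\le\epsilon$ and $\mathbb E_PY^2=r\epsilon$. Therefore
$$\epsilon\le1/r,\qquad r\epsilon/2\le\operatorname{Var}_PY\le r\epsilon .\tag{2}$$

**Theorem 7.** *For every game, $T\ge1$ and $\lambda>0$, we have $R_T\ge\min\{\lambda T/2,\ \gamma(\lambda)/256\}$. Consequently, $R_T\ge\Gamma_T/258$.*

*Proof.* Suppose that $R_T<R<\lambda T/2$, and take a learner that guarantees regret $R$ after $T$ rounds.

This learner also guarantees $R$ after every $t\le T$ rounds. Indeed, let $x_\star$ minimize $\sum_{s\le t}f_s$. For each $x$ there is $s\le t$ with $f_s(x)\ge f_s(x_\star)$, so the environment can continue without reducing the regret against $x_\star$. Restart the learner every $T$ rounds. On every sequence of any length $\tau$, it then has
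$$\text{regret}\le R\lceil\tau/T\rceil\le R+\lambda\tau/2.\tag{3}$$

Fix a chord tree. The environment walks from the root to a leaf. At a node $v$ with $r_\lambda(\pi_{v0},\pi_{v1})\le16$, it moves to a uniformly random child and plays no round.

At any other node, it takes $P$ whose ratio $r$ is at least $\max\{16,\ r_\lambda(\pi_{v0},\pi_{v1})-16\}$. Define $\epsilon$ and $Y=f(\pi_{v0})-f(\pi_{v1})$ as in (2). The environment plays a block of $k=\lceil r/(64\epsilon)\rceil$ independent losses from $P$. Let $W$ be the sum of the $k$ values of $Y$, and let $M$ be a median of $W$. Set $\varsigma=1$ if $W>M$ and $\varsigma=-1$ if $W<M$, and break ties at random so that $\mathbb E\varsigma=0$. The environment moves to $v1$ if $\varsigma=1$ and to $v0$ otherwise.

Let $W'$ be an independent copy of $W$. By (2),
$$s^2:=\mathbb E(W-W')^2\ge kr\epsilon\ge r^2/64\ge4.$$
The variable $W-W'$ is a sum of independent symmetric terms bounded by 2, so its fourth moment is at most $3s^4+4s^2\le4s^4$. Hölder's inequality gives $\mathbb E|W-W'|\ge s/2$. Hence
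$$\mathbb E[\varsigma W]=\mathbb E|W-M|\ge\tfrac12\mathbb E|W-W'|\ge r/32 .$$

On this block, the learner's expected loss is at least $k\Phi(P)$. The expected loss of the chosen child is $k\Phi(P)+k\Delta_P(\pi_v)-\mathbb E[\varsigma W]/2$. Since $\Delta_P(\pi_v)+\lambda/2=\epsilon/2$, the difference between these two losses exceeds $\lambda k/2$ by at least
$$\frac r{64}-\frac{k\epsilon}2\ge\frac r{128}-\frac1{2r}\ge\frac r{256}.$$

All later moves are conditionally fair. Given the history up to the end of a block, the mean label of the final leaf is therefore the label of the chosen child. Summing over blocks, the expected regret against the final label is at least $\lambda\,\mathbb E\tau/2$ plus $1/256$ times the weight of the tree. By (3), $R\ge\gamma(\lambda)/256$.

Letting $R\downarrow R_T$ proves the first claim. Letting $\lambda\downarrow2R_T/T$ proves the second. ∎

The next bound uses a single chord and holds in stochastic environments.

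**Theorem 8.** *(a) Every nontrivial game has $S_T=\Omega(\ln T)$. (b) If $\rho(\lambda)>48$, then*
$$S_T\ge\frac{\rho(\lambda)}{3072}\ln\frac{\lambda T}{\rho(\lambda)} .$$

*Proof.* We average Le Cam's two-point bound along a segment of distributions. Let $\xi$ be a function on the support of $P$ with $\mathbb E_P\xi=0$, $|\xi|\le1/6$ and $s^2:=\mathbb E_P\xi^2>0$. For $|\theta|\le3$, put $P_\theta=(1+\theta\xi)P$ and $\phi(\theta)=\Phi(P_\theta)$. The function $\phi$ is concave. Let $D_\delta(u)=2\phi(u)-\phi(u-\delta)-\phi(u+\delta)$. We claim that
$$S_T\ge\frac{D_1(0)}{384s^2}\ln(s^2T).\tag{4}$$

Fix a learner and a round $t\ge t_0:=\lceil1/(16s^2)\rceil$, and put $\delta=1/(4s\sqrt t)\le1$. Let $e_t(\theta)$ be the expected excess loss in round $t$ under $P_\theta$. For $|u|\le2$ we have $\chi^2(P_{u+\delta}\|P_{u-\delta})\le8\delta^2s^2$. By Pinsker's inequality, the two laws of the first $t-1$ losses are within total variation distance $1/2$. The two excess losses of any decision sum to at least $D_\delta(u)$. Therefore
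$$e_t(u-\delta)+e_t(u+\delta)\ge D_\delta(u)/2.$$

Let $\mu$ be the measure $-\phi''$, so that $D_\delta(u)=\int(\delta-|u-\theta|)_+\,\mu(d\theta)$. Then
$$\int_{-2}^2D_\delta(u)\,du\ge\delta^2\mu([-1,1])\ge\delta^2D_1(0).$$
Thus the average of $e_t$ over $[-3,3]$ is at least $\delta^2D_1(0)/24=D_1(0)/(384s^2t)$. Summing over $t$ and using $t_0\le1/s^2$ proves (4).

(a) Suppose that $\Phi$ is affine. Then a minimizer of the average of finitely many losses minimizes each of them, and compactness makes the game trivial. In a nontrivial game, $\Phi$ is therefore not affine on some segment $[P',P'']$, on which it is continuous. Take an interior point $P$ of the segment in the support of the second derivative. Let $\xi$ be a small multiple of $(P''-P')/P$. Then $D_1(0)>0$, and (4) applies.

(b) Take $x,x',P$ with ratio $r\ge48$, and define $\epsilon$ and $Y=f(x)-f(x')$ as in (2). Put $\xi=2\epsilon(Y-\mathbb E_PY)/\operatorname{Var}_PY$. By (2), $|\xi|\le8/r\le1/6$ and $4\epsilon/r\le s^2\le8\epsilon/r$. Moreover,
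$$\phi(1)+\phi(-1)\le\mathbb E_{P_1}f(x')+\mathbb E_{P_{-1}}f(x)\le2\phi(0)+\epsilon-\mathbb E_P[\xi Y]=2\phi(0)-\epsilon .$$
So $D_1(0)/s^2\ge r/8$ and $s^2\ge\lambda/r$. Apply (4) and let $r\to\rho(\lambda)$. ∎

## 4 Regret upper bounds

### 4.1 A matching bound in adversarial environments

We now show that chord trees account for all the regret, apart from a term of order $\ln T$.

**Theorem 9.** *For every game, $T\ge2$ and $\lambda>0$,*
$$R_T\le\lambda T+Cd\big(\gamma(\lambda)+d\ln T\big).$$

The best tree weight from a given root defines a regularizer, as in Pisier's renorming argument [13]. There are two obstacles to using it in mirror descent. It is guaranteed to be curved only along chords of large radius, and its domain is a simplex of dimension about $T^d$.

We deal with both by minimizing over mixed decisions with a given barycenter and then running exponential weights over the $d$-dimensional barycenter. The nonlinear part of a convex loss is nonnegative, so its fluctuations are paid for by its mean. The linear part is controlled by log-concavity.

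*Proof.* We may assume that $\gamma(\lambda)<\infty$. Let $\mathcal X\subset K$ be a $1/T$-net with $|\mathcal X|\le(3T)^d$. Let $\Sigma$ be the simplex of mixed decisions on $\mathcal X$, and let $K'$ be the convex hull of $\mathcal X$. Integrals over $K'$ refer to its uniform probability measure. Put $\eta=1/(20B(d+16))$.

**Step 1: the regularizer.** For $\pi\in\Sigma$, let $U(\pi)\in[0,\gamma(\lambda)]$ be the supremum of the weights of chord trees with root $\pi$. Two trees can be padded to equal depth with constant labels and joined under a new root. Hence
$$U\Big(\frac{\pi+\pi'}2\Big)\ge\frac{U(\pi)+U(\pi')}2+\big(r_\lambda(\pi,\pi')-16\big)_+ .\tag{5}$$
Being bounded and midpoint concave, $U$ is concave on the relative interior of $\Sigma$. A bounded concave function on the relative interior of a polytope extends continuously to the polytope [14, Theorem 10.3]. Replace $U$ by this extension. Inequality (5) still holds, because $r_\lambda$ is lower semicontinuous.

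Define
$$G_t(\pi)=\eta\sum_{s\le t}f_s(\pi)-U(\pi)-H(\pi),\qquad \psi_t(x)=\min_{\pi\in\Sigma:\ \bar\pi=x}G_t(\pi),\qquad \Lambda_t=-\ln\int_{K'}e^{-\psi_t}.$$
The function $\psi_t$ is bounded and convex, and $\min\psi_t=\min G_t$.

Fix a round $t$. Let $\pi_x$ attain $\psi_{t-1}(x)$. It is unique by strict convexity, and it is a Borel function of $x$. Let $X$ and $X'$ be independent with density proportional to $e^{-\psi_{t-1}}$. By (5) and convexity of the other terms of $G_{t-1}$,
$$r_\lambda(\pi_x,\pi_{x'})-16\le\tfrac12\big(\psi_{t-1}(x)+\psi_{t-1}(x')\big)-\min\psi_{t-1}.$$
Lemma 6(b) now gives
$$\mathbb E\,r_\lambda(\pi_X,\pi_{X'})\le d+16.\tag{6}$$

**Step 2: growth of the potential.** Let $\pi\in\Sigma$ have barycenter $x$, and put $\pi^s=(1-s)\pi_x+s\pi$ for $s\in(0,1)$. The Jensen gap of the entropy equals $(1-s)\mathrm{KL}(\pi_x\|\pi^s)+s\,\mathrm{KL}(\pi\|\pi^s)$. Therefore
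$$G_{t-1}(\pi_x)\le G_{t-1}(\pi^s)\le(1-s)G_{t-1}(\pi_x)+sG_{t-1}(\pi)-s\,\mathrm{KL}(\pi\|\pi^s).$$
Rearranging, dividing by $s$ and letting $s\downarrow0$ gives $G_{t-1}(\pi)\ge\psi_{t-1}(x)+\mathrm{KL}(\pi\|\pi_x)$.

Write $b=b_{f_t,x}$. Since $\bar\pi=x$, we have $f_t(\pi)=f_t(x)+b(\pi)$. The variational formula for relative entropy, together with $e^{-y}\le1-y/2$ on $[0,1]$, gives
$$\eta\, b(\pi)+\mathrm{KL}(\pi\|\pi_x)\ge-\ln\mathbb E_{\pi_x}e^{-\eta b}\ge\tfrac\eta2\,b(\pi_x)=\tfrac\eta2\big(f_t(\pi_x)-f_t(x)\big).$$
Set $\ell_x(f)=\frac12\big(f(x)+f(\pi_x)\big)$. We have shown that $\psi_t(x)\ge\psi_{t-1}(x)+\eta\ell_x(f_t)$, and so
$$\Lambda_t-\Lambda_{t-1}\ge-\ln\mathbb E_Xe^{-\eta\ell_X(f_t)}.\tag{7}$$

**Step 3: the excess loss pays for the variance.** Fix $P$, and put $\Delta=\mathbb E_X\Delta_P(\pi_X)$. Then
$$\mathbb E_P\mathbb E_X\ell_X(f)\ge\Phi(P)+\Delta/2.\tag{8}$$

Let $x_0=\mathbb EX$ and $b_f=b_{f,x_0}$. Define the seminorm $Q(v)=(\mathbb E_P\langle\nabla f(x_0),v\rangle^2)^{1/2}$. For every $x\in K'$,
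$$f(\pi_x)=f(x_0)+\langle\nabla f(x_0),x-x_0\rangle+b_f(\pi_x).\tag{9}$$
Since $\mathbb E_Pf(x_0)\ge\Phi(P)$, taking expectations gives $\mathbb E_P\mathbb E_Xb_f(\pi_X)\le\Delta$. By (1), $\mathbb E_P\mathbb E_Xb_f(\pi_X)^2\le2\Delta$.

Jensen's inequality gives $0\le b_f(x)\le b_f(\pi_x)$. Thus $\ell_x(f)$ has the same expansion as (9), with a remainder in $[0,b_f(\pi_x)]$. It follows that
$$\mathbb E_P\operatorname{Var}_X\ell_X(f)\le2\,\mathbb E\,Q(X-x_0)^2+4\Delta=\mathbb E\,Q(X-X')^2+4\Delta .$$

Next, (9) and the triangle inequality in $L^2(P)$ give
$$Q(X-X')\le\|\pi_X-\pi_{X'}\|_P+\Big(\mathbb E_P\big(b_f(\pi_X)-b_f(\pi_{X'})\big)^2\Big)^{1/2}.$$
By Definition 3, the Cauchy–Schwarz inequality and (6), the first term has expectation at most $\sqrt{(d+16)(2\Delta+\lambda)}$. The second has expectation at most $2\sqrt\Delta$, which is smaller.

The vector $X-X'$ is log-concave, so Lemma 6(a) yields $\mathbb E\,Q(X-X')^2\le4B(d+16)(2\Delta+\lambda)$. Hence
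$$\eta\,\mathbb E_P\operatorname{Var}_X\ell_X(f)\le5B\eta(d+16)(2\Delta+\lambda)\le\Delta/2+\lambda .$$
Together with (8), this verifies the hypothesis of Lemma 5. The learner plays the resulting point $x_t$, which depends only on $f_1,\dots,f_{t-1}$. By (7),
$$\sum_{t=1}^Tf_t(x_t)\le\lambda T+(\Lambda_T-\Lambda_0)/\eta .$$

**Step 4: comparison with a fixed decision.** We have $\Lambda_0\ge-\gamma(\lambda)-d\ln(3T)$. Fix $x_\star\in\mathcal X$. For every $\pi\in\Sigma$,
$$G_T\big((1-\tfrac1T)\delta_{x_\star}+\tfrac1T\pi\big)\le\eta\Big(\sum_tf_t(x_\star)+1\Big).$$
The barycenters of these mixtures fill a subset of $K'$ of measure at least $T^{-d}$. Thus $\Lambda_T\le\eta(\sum_tf_t(x_\star)+1)+d\ln T$. Restricting the comparator to $\mathcal X$ costs at most one. The regret is therefore at most
$$\lambda T+2+20B(d+16)\big(\gamma(\lambda)+2d\ln(3T)\big).\qquad∎$$

Theorems 7, 8(a) and 9 together give the characterization.

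**Corollary 10.** *For every game and $T\ge2$,*
$$\Gamma_T/258\le R_T\le Cd\,(\Gamma_T+d\ln T).$$
*Every fixed nontrivial game has $R_T=\Theta(\Gamma_T+\ln T)$ as $T\to\infty$.*

### 4.2 The two extreme rates

A simpler learner gives a bound in terms of $\rho$ alone. The argument is the usual one for deriving fast rates from a Bernstein condition [11].

**Lemma 11.** *Suppose that $M$ experts announce points of $K$ before each round. For every $\lambda>0$, some learner has regret at most $\lambda T+\max\{1,\rho(\lambda)\}\ln M$ against the best expert. In particular,*
$$R_T\le\lambda T+1+\max\{1,\rho(\lambda)\}\,d\ln(3T).\tag{10}$$

*Proof.* Use exponential weights with $\eta=1/\max\{1,\rho(\lambda)\}$. Let $X,X'$ be the points of two experts drawn independently from the current weights, and put $\Delta=\mathbb E\Delta_P(X)$. Then
$$\eta\,\mathbb E_P\operatorname{Var}_Xf(X)=\tfrac\eta2\,\mathbb E\|X-X'\|_P^2\le\Delta+\lambda/2.$$
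Lemma 5 applies with $\ell_X(f)=f(X)$, and the resulting bounds telescope. Taking a $1/T$-net as the set of experts gives (10). ∎

**Theorem 12.** *Consider a fixed nontrivial game.*

*(a) If $\sup_\lambda\rho(\lambda)<\infty$, then $R_T$ and $S_T$ are both $\Theta(\ln T)$. Otherwise $S_T/\ln T\to\infty$.*

*(b) If $\lim_{\lambda\downarrow0}\lambda\rho(\lambda)>0$, then $R_T$ and $S_T$ are both $\Theta(\sqrt T)$. Otherwise $R_T=o(\sqrt T)$.*

Boundedness of $\rho$ is the Bernstein condition, with one constant for all distributions on $\mathcal F$. Part (a) shows that this condition is necessary for logarithmic regret.

*Proof.* (a) If $\rho$ is bounded, use (10) with $\lambda=1/T$, and Theorem 8(a). Otherwise, Theorem 8(b) gives $\liminf_TS_T/\ln T\ge\rho(\lambda)/3072$ for all small $\lambda$.

(b) If the limit is positive, use Theorem 8(b) with $\lambda=2/\sqrt T$, and online gradient descent [2].

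If the limit is zero, cover $K$ by $(3/\delta)^d$ balls of radius $\delta$. On the intersection of each ball with $K$, run online gradient descent, whose regret there is $O(\delta\sqrt T)$. Combine these experts by Lemma 11 with $\lambda=\delta/\sqrt T$. Since $\rho(\lambda)=o(\sqrt T)$, we get $\limsup_TR_T/\sqrt T=O(\delta)$ for every $\delta\in(0,1)$. ∎

### 4.3 Adversarial versus stochastic environments

**Theorem 13.** *For every game and $T\ge3$,*
$$R_T\le Cd\ln T\Big(1+\frac{S_T}{\ln\ln T}\Big).$$
*For every fixed game, $R_T=O(S_T\ln T/\ln\ln T)$.*

*Proof.* By continuity, choose $\lambda$ with $\lambda T=\max\{48,\rho(\lambda)\}\ln T$. Then (10) gives $R_T\le Cd\max\{48,\rho(\lambda)\}\ln T$. If $\rho(\lambda)>48$, Theorem 8(b) gives $\rho(\lambda)\le3072\,S_T/\ln\ln T$. The last claim follows from Theorem 8(a). ∎

**Tightness of Theorem 13.** We construct games in which chords of many different lengths have the same radius. An adversary can use these chords one after another by increasing the size of its losses. A fixed distribution cannot.

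Fix $q>2$, put $\alpha=\frac{q-2}{2q-2}$, and let $J$ be any set of positive integers containing 1. Let $\mathcal C$ be the middle-thirds Cantor set. Define $g$ on $K=[0,1]$ by $g(0)=g'(0)=0$ and $g''(x)=\operatorname{dist}(x,\mathcal C)^{q-2}$. Let
$$\mathcal F=\big\{x\mapsto ax+|a|^qg(x)\ :\ a=\pm3^{-j},\ j\in J\big\}.$$
Write $N_n=|J\cap[1,n]|$. Given $T$, let $n$ be the largest integer with $N_n3^{(2q-2)n}\le T$, and put $N=N_n$.

**Theorem 14.** *There are constants $c,C>0$, depending only on an upper bound on $q$, with the following properties. If $T\ge3$ and $(T/\ln T)^\alpha\ge C$, then*
$$c\,T^\alpha N^{1-\alpha}\le R_T\le\frac C\alpha T^\alpha N^{1-\alpha},\qquad S_T\le\frac C\alpha T^\alpha .$$
*Moreover, $c\le\lambda^{1-2/q}\rho(\lambda)\le C$ for all $\lambda\le3^{-q}$, and $S_T=\Theta(T^\alpha)$ for fixed $q$.*

The proof is in Appendix B. The choice $J=\{1\}$ gives $R_T=\Theta(T^\alpha)$. For $0<\kappa\le1$, the choice $J=\{\lceil k^{1/\kappa}\rceil:k\ge1\}$ gives $R_T=\Theta(T^\alpha\ln^{\kappa(1-\alpha)}T)$. All these games have the same orders of $\rho$ and $S_T$, so neither quantity can replace $\gamma$ in Corollary 10.

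The same examples arise in online linear optimization in the plane. Take the convex hull of the graph of $g$ as the feasible set and $(a,|a|^q)$ as the loss vectors. Points above the graph are dominated, so both regrets are unchanged.

**Corollary 15.** *There is an absolute constant $c>0$ such that, for every sufficiently large $T$, some game with $d=1$ has $R_T\ge c\ln T\,(1+S_T/\ln\ln T)$.*

*Proof.* Let $J$ contain all positive integers, and choose $q$ so that $\alpha=1/\ln\ln T$. For large $T$ we have $q\le3$ and $N=\Theta(\ln T)$, and $(T/\ln T)^\alpha\to\infty$. Since $(\ln T)^\alpha=e$, Theorem 14 gives $R_T=\Omega(T^\alpha\ln T)$ and $S_T=O(T^\alpha\ln\ln T)$, with absolute constants. ∎

The game in Corollary 15 depends on $T$. For fixed games, Theorem 14 gives a ratio of order $\ln^{1-\alpha}T$ with $\alpha>0$ arbitrarily small.

## 5 Conclusion

The order in $T$ of the minimax regret of every finite-dimensional Lipschitz convex game is determined by the weights of its chord trees. Single chords identify the rates $\ln T$ and $\sqrt T$. At intermediate rates, nested chords can make adversarial losses harder than i.i.d. losses, by a factor of order at most $\ln T/\ln\ln T$.

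Our bounds do not determine the dependence on the dimension. The quantity $\gamma$ is a supremum over trees and may be hard to evaluate, and we make no claim of computational efficiency for the learner of Theorem 9.

## A Additional related work

**General characterizations.** Minimax duality expresses $R_T$ exactly as a supremum over joint distributions of $T$ losses [8]. Corollary 10 replaces that supremum by a geometric quantity that does not involve the horizon.

For linear games with centrally symmetric decision and loss sets, mirror descent with a suitable regularizer is nearly optimal [15], and follow-the-regularized-leader is optimal up to constants [16]. In fixed dimension, nontrivial games of this type have rate $\sqrt T$. Offset Rademacher complexities give matching bounds for online regression when the upper and lower curvature of the loss agree [17]. The information ratio [18] and the decision-estimation coefficient [19] handle much more general feedback, but do not resolve the logarithmic factors studied here.

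**Techniques.** Building a potential from a supremum over martingales is classical [13], and is used in online learning in [15, 16, 20]. Averaging over a random branch of a tree also defines the randomized Littlestone dimension [21].

Cancelling a second-order term against the excess loss is the self-bounding argument of [6], which [7] applies to curved feasible sets. The volume estimate in Step 4 follows [3]. Geometrically growing inputs produce a logarithmic factor in the lower bound of [22] for contextual linear bandits, and the adversary of Theorem 14 uses the same device.

## B Proof of Theorem 14

In this appendix, constants may depend on an upper bound on $q$. We repeatedly use $1-\alpha=\frac q{2q-2}$ and $\frac12-\alpha=\frac1{2q-2}$. Since $0\le g'\le1$, the loss with parameter $a$ is $2|a|$-Lipschitz, so the assumptions of Section 2.1 hold.

The assumption on $T$ gives $n\ge1$, and $N\le n\le\ln T$. Maximality of $n$ and $N_{n+1}\le2N$ give
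$$N3^{(2q-2)n}\le T\le2N3^{(2q-2)(n+1)}.\tag{11}$$

**Growth of $g$.** Let $s=|x-y|>0$. The half of the segment between $x$ and $y$ that is nearer to $x$ contains a triadic interval of length $l\ge s/12$. The open middle third of this interval misses $\mathcal C$, so its middle ninth is at distance at least $l/9$ from $\mathcal C$. Taylor's formula gives
$$g(y)-g(x)-g'(x)(y-x)\ge\tfrac s2(s/108)^{q-1}\ge c_0|x-y|^q,\qquad c_0:=108^{-q}.\tag{12}$$

For a distribution $P$, let $\beta=\mathbb E_P|a|^q$ and let $x_P$ minimize the expected loss. First-order optimality, (12) and Jensen's inequality give
$$|x-x_P|\le108\,\big(\Delta_P(x)/\beta\big)^{1/q},\qquad\mathbb E_Pa^2\le\beta^{2/q}.\tag{13}$$
Hence $\|x-x_P\|_P\le216\,\Delta_P(x)^{1/q}$. By the triangle inequality, $\rho(\lambda)\le C\lambda^{2/q-1}$.

**Stochastic upper bound.** Let $\hat x$ minimize the average of $t$ samples. Let $\zeta$ be the sum of the absolute errors of the empirical means of $a$ and $|a|^q$. Then $\mathbb E\zeta^2\le4\beta^{2/q}/t$ and $\Delta_P(\hat x)\le\zeta|\hat x-x_P|$. By (13) and Jensen's inequality,
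$$\mathbb E\Delta_P(\hat x)\le\mathbb E\big(108\,\zeta\beta^{-1/q}\big)^{q/(q-1)}\le216^2\,t^{\alpha-1}.$$
Following the leader therefore gives $S_T\le CT^\alpha/\alpha$.

**Adversarial lower bound.** Put $\lambda=3^{-nq}$. Identify the binary strings of length $k\le n$ with the intervals of the $k$-th stage of the Cantor construction. Let $\pi_v$ be uniform on the centers of the stage-$n$ intervals inside interval $v$. This is a chord tree.

Consider a node $v$ at a depth $k$ with $n-k\in J$. Its interval has length $l=3^{-k}$ and center $u$, and its children have barycenters $u\pm l/3$. Put $\sigma=3^{k-n}$, so that $\sigma l=3^{-n}$.

Let $P$ be supported on $a=\pm\sigma$, with $\mathbb E_Pa=-\sigma^qg'(u)$. This mean has absolute value at most $\sigma/3$, and $u$ minimizes the expected loss. Since $g''\le l^{q-2}$ on the interval,
$$\Delta_P(\pi_{v0})+\Delta_P(\pi_{v1})\le\frac{(\sigma l)^q}4=\frac\lambda4,\qquad\|\pi_{v0}-\pi_{v1}\|_P^2\ge\Big(\frac{2l}3\Big)^2\operatorname{Var}_Pa\ge\frac{9^{-n}}3 .$$
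Thus $r_\lambda(\pi_{v0},\pi_{v1})\ge A/4$, where $A=3^{n(q-2)}$.

By (11), $\lambda T\ge NA$ and $A\ge3^{2-q}(T/2N)^\alpha$. The assumption on $T$ makes the last quantity at least 128. There are $N$ admissible depths, so $\gamma(\lambda)\ge NA/8$. Theorem 7 gives
$$R_T\ge NA/2048\ge c\,T^\alpha N^{1-\alpha}.$$

The radius computation is valid for every $n\ge1$, and at depth $n-1$ the children are points. Hence $\rho(3^{-nq})\ge3^{n(q-2)}/4$ for all $n\ge1$. Monotonicity gives the stated lower bound on $\rho$. Theorem 8(b), with $\lambda$ chosen so that $\lambda T=e\rho(\lambda)$, then gives $S_T=\Omega(T^\alpha)$.

**Adversarial upper bound.** We use adaptive online gradient descent [23]. Let $\sigma_t=3^{-j_t}$ be the value of $|a|$ in round $t$. If $j_t\le n$ and this is the $k$-th occurrence of that index, put $h_t=2c_0\sigma_t^2k^{-\alpha}$. If $j_t>n$, put $h_t=0$.

Let $L_0=3^{-n}\sqrt T$ and $L_t=L_{t-1}+h_t$, and take projected gradient steps of size $1/L_t$. The standard telescoping bound and (12) show that the regret against any $x$ is at most
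$$\frac{L_0}2+\sum_{t=1}^T\Big(\frac{h_t}2|x_t-x|^2-c_0\sigma_t^q|x_t-x|^q+\frac{2\sigma_t^2}{L_t}\Big).$$

The first term and the rounds with $j_t>n$ contribute at most $L_0$ in total. By (11), $L_0\le CT^\alpha N^{1/2-\alpha}$.

For the $k$-th occurrence of an index $j\le n$, we have
$$\sup_{y\ge0}\,(k^{-\alpha}y^2-y^q)\le k^{\alpha-1},\qquad L_t\ge2c_0\sigma_t^2k^{1-\alpha}.$$
That round therefore contributes at most $2k^{\alpha-1}/c_0$. If index $j$ occurs $T_j$ times, these rounds contribute at most
$$\frac2{c_0\alpha}\sum_{j\in J,\ j\le n}T_j^\alpha\le\frac2{c_0\alpha}\,T^\alpha N^{1-\alpha},$$
by concavity of $y\mapsto y^\alpha$. ∎
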